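# When Can Safe Exploration Stop? The Quasi-Polynomial Complexity of Exact Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe agent can stop expanding its certified region once no reward function consistent with its data makes the uncertified states useful. The ES² rule of Wachi and Sui (2020) tests a single reward function, and we show that it can stop too soon. We then ask how hard the correct test is. For deterministic discounted MDPs with $n$ states and interval rewards, we give an exact algorithm with running time $n^{O(\log n)}$. The exponent is optimal under the $k\times k$ Clique Hypothesis, and polynomial time is impossible unless FPT = W[1]. Both lower bounds hold for every fixed discount factor, in grid worlds with six rows and one uncertified cell. If a loss of $\epsilon$ is tolerated, a polynomial-time rule stops no later than the exact one. It also stops whenever the worst-case loss is at most $(1-\gamma)\epsilon/2$, and this power of the horizon is optimal unless P = NP.

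## 1. Introduction

Consider a rover that has certified part of a terrain as safe. Certifying more takes time that could be spent collecting reward. The rover should therefore stop as soon as it can prove that the remaining terrain is worthless to it.

The SNO-MDP algorithm of Wachi and Sui (2020) makes this decision with a rule called ES². The rule assigns the lowest plausible rewards inside the certified region and the highest outside. It stops if the resulting optimal policy stays inside from every certified state. But this reward function need not be the worst case, because an uncertified state can be useful as a route to a *certified* state with high reward. We ask what the exact version of ES² is, and what it costs to compute.

**Related work.** Safe exploration of finite MDPs with Gaussian processes goes back to Turchetta et al. (2016), who stop when the relevant confidence intervals are narrow. Goal-directed methods avoid some unnecessary exploration (Turchetta et al., 2019; Prajapat et al., 2024). Murali et al. (2026) stop on a width condition and use ES² as a baseline. These works give sufficient conditions for stopping. So does action elimination by upper and lower value bounds (Even-Dar et al., 2006).

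For MDPs with imprecise rewards, minimax regret is NP-hard in general (Xu and Mannor, 2009) and is computed with integer programming (Regan and Boutilier, 2009). The closest results concern undiscounted acyclic networks with interval durations. There, deciding whether an activity can lie on a longest path from a given source is NP-complete (Chanas and Zieliński, 2002). In contrast, bounds on latest starting times are computable in polynomial time (Zieliński, 2005; Fortin et al., 2010). The latter problem is the undiscounted analogue of our quantity $D(b,S)$ below. We know of no earlier subexponential algorithm or superpolynomial lower bound for the discounted problem.

Our proofs borrow several ideas. The halving argument follows Gusfield (1980), and the recursive gadget is in the spirit of the parametric shortest path constructions of Carstensen (1983) and Mulmuley and Shah (2001). Lemma 3 is a discounted form of the profile bound of Baum et al. (2020). Lemma 2 exploits max-closed constraints (Jeavons and Cooper, 1995). Fearnley et al. (2020) also encode truth assignments in one real parameter, and Theorem 4 uses the forbidden-pairs idea of Gabow et al. (1976).

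**Our contributions.** We reduce the search over reward functions to a search over one real number. This gives a polynomial-time approximate stopping rule (Theorem 1) and a quasi-polynomial exact rule (Theorem 2). The latter also performs exact action elimination. We prove conditional lower bounds for both (Theorems 3 and 4). The main technical step is Theorem 3, in which a narrow grid world reads $\Theta(\log^2 n)$ bits from the value of a single cell.

## 2. Problem Statement

An *instance* describes the agent's knowledge at one time. It consists of:

- a directed graph of deterministic moves on the optimistic safe space $\mathcal X^+$, which has $n\ge2$ states;
- a nonempty certified set $\mathcal X^-\subseteq\mathcal X^+$;
- a discount factor $\gamma\in(0,1)$;
- a box $\mathcal R=\prod_s[\ell(s),u(s)]\subseteq(0,1]^n$ of admissible reward functions.

Let $\mathcal N(s)$ be the set of successors of $s$, and let $\mathcal N^-(s)=\mathcal N(s)\cap\mathcal X^-$. Every state has a successor, and every certified state has a certified successor. All data are rational, $L$ is their bit length, and $H=1/(1-\gamma)$. In a *grid instance*, $\mathcal X^+$ is a set of grid cells, and the actions are stay, up, down, left and right, restricted to $\mathcal X^+$.

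Let $V_r$ be the fixed point of
$$(T_rV)(s)=r(s)+\gamma\max_{s'\in\mathcal N(s)}V(s'),$$
and let $V_r^-$ be the corresponding optimal value within $\mathcal X^-$. The worst-case cost of stopping is
$$\mathrm{Loss}=\max_{r\in\mathcal R}\ \max_{s\in\mathcal X^-}\ \big[V_r(s)-V_r^-(s)\big].$$
As in ES², every certified starting state is considered. The *exact rule* stops if and only if $\mathrm{Loss}=0$.

**Difficulties.** The loss is a difference of convex functions of $r$. It can vanish at all corners of $\mathcal R$ and be large at the center (Section 6).

**Assumptions.** Like ES², we use only the statewise reward intervals, which may have width zero. Our rules remain sound for any smaller confidence set, but exactness refers to the box. To apply the results to learning, we assume that the true reward lies in $\mathcal R$ and that $\mathcal X^+$ contains the safe region used as the benchmark.

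## 3. Background

**Existing rules.** ES² takes $r'=\ell$ on $\mathcal X^-$ and $r'=u$ elsewhere. It stops if the optimal policy for $r'$ maps $\mathcal X^-$ into itself. Interval elimination stops if $V_u(b)\le\max_{s\in\mathcal N^-(a)}V_\ell(s)$ for every edge $(a,b)$ leaving $\mathcal X^-$.

**Hardness hypotheses.** The Exponential Time Hypothesis was reported to be false in 2026, and we do not use it. We use three assumptions discussed by Molter (2026):

- FPT $\ne$ W[1].
- The Satisfiability Hypothesis of Stearns and Hunt, in the equivalent form that 3-SAT on $N$ variables has no $2^{O(N^{1-\delta})}$-time algorithm for any $\delta>0$.
- Szeider's $k\times k$ Clique Hypothesis: given a graph on $k$ rows of $k$ vertices, no $2^{o(k\log k)}$-time algorithm decides whether it has a clique with one vertex from each row.

## 4. Algorithm

### 4.1 From the Loss to a Difference of Values

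For a state $b$ and a nonempty set of states $S$, define
$$D(b,S)=\max_{r\in\mathcal R}\Big[V_r(b)-\max_{s\in S}V_r(s)\Big],\qquad A=\max_{a\in\mathcal X^-}\ \max_{b\in\mathcal N(a)}D(b,\mathcal N^-(a)).$$
Lemma 1 shows that $\gamma A\le \mathrm{Loss}\le\gamma HA$. Hence the exact rule stops if and only if $A=0$.

### 4.2 One Number Determines the Worst Reward

Fix $S$, put $x_-=\max_{s\in S}V_\ell(s)$, and let $x\ge x_-$. If $V_r\le x$ on $S$, then every path from $S$ to $v$ limits $V_r(v)$. We collect these limits in
$$C_x(v)=\min\Big\{H,\ \min_{(q_0,\dots,q_j)}\gamma^{-j}\Big(x-\sum_{i<j}\gamma^i\ell(q_i)\Big)\Big\},$$
where the paths have $q_0\in S$, $q_j=v$ and $0\le j<n$. Dynamic programming expresses $C_x(v)$ as a minimum of at most $n+1$ affine functions of $x$.

Let $W_x$ be the unique fixed point of the monotone contraction
$$W\mapsto\min(C_x,\,T_uW).$$
Lemma 2 shows that $W_x$ is the greatest admissible value function that is at most $x$ on $S$. Consequently,
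$$D(b,S)=\max_{x_-\le x\le H}\big[W_x(b)-x\big].\tag{1}$$

### 4.3 A Polynomial-Time Rule

Since $W_x$ is nondecreasing in $x$, a uniform mesh approximates (1).

**Algorithm 1** (tolerance $\epsilon$)

1. Set $\eta=\epsilon/(2\gamma H)$.
2. For each $a\in\mathcal X^-$, take $S=\mathcal N^-(a)$. Compute $W_x$ for $x=x_-+i\eta$, where $0\le i\le\lceil H/\eta\rceil$.
3. If $W_x(b)-x>\eta$ for some such $a,x$ and some $b\in\mathcal N(a)$, continue exploring. Otherwise stop.

### 4.4 The Exact Rule

The exact rule computes all affine pieces of $x\mapsto W_x(b)$ and evaluates (1) at their endpoints. It does this by repeatedly doubling the length of the paths under consideration (Lemma 5).

## 5. Theoretical Results

All proofs are in the appendices.

### 5.1 Guarantees

**Theorem 1.** *Algorithm 1 runs in time polynomial in $L$, $H$ and $1/\epsilon$. If it stops, then $\mathrm{Loss}\le\epsilon$. It stops whenever $\mathrm{Loss}\le\epsilon/(2H)$, and in particular whenever the exact rule stops.*

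Algorithm 1 can replace ES² in SNO-MDP, provided that the reward phase then plans over all of $\mathcal X^-$. It selects no actions, so it does not affect safety.

**Theorem 2.** *The number $D(b,S)$ can be computed exactly in time $n^{O(\log n)}L^{O(1)}$ and polynomial space. Within the same bounds one can decide whether $\mathrm{Loss}=0$, and whether a given action is optimal for some $r\in\mathcal R$.*

The idea is that, for fixed $x$, only polynomially many paths are undominated. Doubling the path length then multiplies the number of relevant intervals of $x$ by a polynomial, and $\lceil\log_2n\rceil$ doublings suffice.

### 5.2 Optimality

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$. Given a CNF formula with $N$ variables and $M$ clauses, one can construct in time $2^{O(\sqrt N)}M^{O(1)}$ a grid instance with $\mathrm{Loss}>0$ if and only if the formula is satisfiable. The instance has six rows, a connected certified set, and one uncertified cell. Hence the exact rule for such instances cannot be evaluated:*

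1. *in polynomial time, unless FPT = W[1];*
2. *in time $2^{O((\log L)^{2-\delta})}$ for any $\delta\in(0,1)$, unless the Satisfiability Hypothesis fails;*
3. *in time $L^{o(\log L)}$, unless the $k\times k$ Clique Hypothesis fails.*

*Unconditionally, $x\mapsto W_x(b)$ can have $n^{\Omega(\log n)}$ affine pieces.*

The proof stores an assignment in the value of one cell. Discounting lets two routes of different lengths compare a running reward with a multiple of that value, and recursive comparisons extract its digits. The resulting losses are tiny, as Theorem 1 requires of hard instances.

The last result shows that the horizon factor in Theorem 1 is essentially necessary.

**Theorem 4.** *Fix $\delta\in(0,1)$. Unless P = NP, no rule running in time polynomial in $L$, $H$ and $1/\epsilon$ stops only when $\mathrm{Loss}\le\epsilon$ and stops whenever $\mathrm{Loss}\le\epsilon/H^{1-\delta}$. This holds even if every move is reversible, staying is always allowed, and $\mathcal X^-$ is connected.*

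## 6. Examples

**ES² can stop too soon.** Let $\mathcal X^-=\{a,b\}$, $\mathcal X^+=\{a,b,z\}$ and $\gamma>1/2$. The moves are $a\to a$, $b\to b$, $a\leftrightarrow b$ and $a\to z\to b$. Take $r(a)=1/2$, $r(z)=5/8$ and $r(b)\in[1/4,3/4]$.

- At $r(b)=1/4$, the unique optimal move from both certified states is to $a$, because $1/8-\gamma/4<0$. So ES² stops.
- At $r(b)=3/4$, the unique optimal move from both is to $b$.
- At $r(b)=1/2$, cycling through $a,z,b$ beats every certified policy by $\gamma/(8(1-\gamma^3))\ge\gamma H/24$.

Thus even testing every corner misses a loss of order $H$. If $z$ can be certified by further exploration, the example contradicts the optimism lemma used to analyze ES² (Wachi and Sui, 2020, Lemma 8). Their final bound allows an error that grows with the reward uncertainty, and we do not claim that this example violates it.

**Interval elimination can stop too late.** Take the moves $a\to z\to t$, $a\to o\to t$ and $t\to t$, with only $z$ uncertified. Let $r(z)<r(o)$ be known, and let the interval at $t$ have width $w$. Then $\mathrm{Loss}=0$ for every $w$, so both of our rules stop at once. Interval elimination waits until $\gamma Hw\le r(o)-r(z)$.

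## 7. Conclusion

Deciding exactly whether further safety exploration can matter takes quasi-polynomial time, and under the stated hypotheses this cannot be improved even in grid worlds. A small tolerance makes the problem polynomial without delaying the stop. We have not evaluated the rules empirically. Exact rules for stochastic transitions, or for the full Gaussian process confidence ellipsoid, are not covered here.

# Appendices

## A. Preliminary Lemmas

**Lemma 1.** $\gamma A\le\mathrm{Loss}\le\gamma HA$.

*Proof.* Fix $r$ and put $\Delta=V_r-V_r^-\ge0$ on $\mathcal X^-$. For $a\in\mathcal X^-$,
$$\Delta(a)=\gamma\Big[\max_{\mathcal N(a)}V_r-\max_{\mathcal N^-(a)}V_r\Big]+\gamma\Big[\max_{\mathcal N^-(a)}V_r-\max_{\mathcal N^-(a)}V_r^-\Big].$$
The second bracket lies in $[0,\max\Delta]$. The maximum of the first bracket over $a$ and $r$ is $A$. Hence $\gamma A\le\mathrm{Loss}\le\gamma A+\gamma\,\mathrm{Loss}$. ∎

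**Lemma 2.** *Let $x\ge x_-$. Then $W_x\le x$ on $S$, and $W_x=V_r$ for some $r\in\mathcal R$. Every $r\in\mathcal R$ with $V_r\le x$ on $S$ satisfies $V_r\le W_x$. In particular, $W_x$ is nondecreasing in $x$, and (1) holds.*

*Proof.* We first show that, for every edge $(s,s')$,
$$\ell(s)+\gamma C_x(s')\le C_x(s).\tag{2}$$
This is clear if $C_x(s)=H$. Otherwise, extend a minimizing path for $s$ by the edge. It remains to check that paths with $n$ edges cannot lower $C_x$.

Along a path from $S$, put $y_0=x$ and $y_{i+1}=(y_i-\ell(q_i))/\gamma$. By induction, $y_i\ge V_\ell(q_i)$. Suppose a cycle starts at $q_i$, with $d$ edges and discounted lower reward $g$. Then $y_i\ge V_\ell(q_i)\ge g/(1-\gamma^d)$, so $y_{i+d}=(y_i-g)/\gamma^d\ge y_i$. Deleting the cycle therefore does not increase the final value. This proves (2).

By (2), $T_\ell W_x\le T_\ell C_x\le C_x$. Also $T_\ell W_x\le T_uW_x$. Hence
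$$T_\ell W_x\le W_x\le T_uW_x.$$
Thus $r(s)=W_x(s)-\gamma\max_{\mathcal N(s)}W_x$ lies in $[\ell(s),u(s)]$, and $V_r=W_x$. Paths with no edges give $W_x\le C_x\le x$ on $S$.

Conversely, suppose $V_r\le x$ on $S$. Every path from $S$ satisfies $x\ge\sum_{i<j}\gamma^i\ell(q_i)+\gamma^jV_r(q_j)$, so $V_r\le C_x$. Therefore $V_r\le\min(C_x,T_uV_r)$, and iterating the contraction gives $V_r\le W_x$. Taking $x=\max_SV_r\in[x_-,H]$ gives one inequality in (1), and the previous paragraph gives the other. ∎

## B. The Exact Rule

Paths may repeat states. For a path $P=(p_0,\dots,p_k)$ with $|P|=k\ge1$ edges, define
$$g_P=\sum_{i<k}\gamma^iu(p_i),\qquad \alpha_P(x)=\min_{0\le j<k}\Big[\sum_{i<j}\gamma^iu(p_i)+\gamma^jC_x(p_j)\Big].$$
The map $\psi_P(y)=\min(\alpha_P,\,g_P+\gamma^ky)$ is the composition of the maps $y\mapsto\min(C_x(p_i),u(p_i)+\gamma y)$ along $P$. For a concatenation,
$$\alpha_{PQ}=\min(\alpha_P,\ g_P+\gamma^{|P|}\alpha_Q),\qquad g_{PQ}=g_P+\gamma^{|P|}g_Q.\tag{3}$$
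Among paths with the same endpoints and length, $P$ *dominates* $P'$ at $x$ if $\alpha_P\ge\alpha_{P'}$ and $g_P\ge g_{P'}$. By (3), concatenation preserves domination.

**Lemma 3.** *Fix $x$, two endpoints and a length $k$. At most $nk$ pairs $(\alpha_P,g_P)$ are maximal.*

*Proof.* For each maximal pair, choose a path $P$ and an index $j$ attaining $\alpha_P$. Label the pair by $(j,p_j)$.

Suppose two distinct maximal pairs, represented by $P$ and $P'$, share a label. We may assume $\Delta=\alpha_P-\alpha_{P'}>0$. Then the first $j$ edges of $P$ earn exactly $\Delta$ more than those of $P'$. Follow $P$ for $j$ edges and then follow $P'$. The new path has $g=g_{P'}+\Delta$. The terms defining its $\alpha$ are terms of $P$, or terms of $P'$ increased by $\Delta$, so $\alpha\ge\alpha_P$. This contradicts the maximality of $P'$. ∎

**Lemma 4.** *Let $P$ range over paths starting at $b$, and let $Q$ range over closed paths at the end of $P$, both with between $1$ and $n$ edges. Then*
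$$W_x(b)=\max_{P,Q}\ \psi_P\Big(\min\Big\{\alpha_Q,\ \frac{g_Q}{1-\gamma^{|Q|}}\Big\}\Big).$$

*Proof.* The fixed-point equation gives $W_x(p_0)\ge\psi_P(W_x(p_k))$ for every path. Equality holds if each step maximizes $W_x$ among the successors. The inner minimum above is the fixed point of the monotone contraction $\psi_Q$. For $Q$ closed at $v$, it is therefore at most $W_x(v)$. This proves "$\ge$".

For equality, fix a maximizing successor at every state. After $n$ such steps from $b$, we are on a cycle with at most $n$ edges, and all the inequalities are equalities. ∎

**Lemma 5.** *In time $n^{O(\log n)}L^{O(1)}$ and polynomial space, one can enumerate closed intervals covering $[x_-,H]$, together with an affine formula for $W_x(b)$ on each. For a single rational $x\ge x_-$, $W_x$ can be computed in polynomial time.*

*Proof.* A *cell of level $i$* is a closed interval $I$ together with lists of paths. There is one list for each pair of endpoints and each length $k\le\min(2^i,n)$. We require that:

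- each list has at most $n^2$ paths;
- $\alpha_P$ is affine on $I$ for each listed $P$;
- at every $x\in I$, every path of that type is dominated by a listed one.

For level 0, cut $[x_-,H]$ at all crossings of the $O(n^2)$ affine functions defining $C_x$, and list the edges.

To refine a cell of level $i$, form candidates of each new length $k$ by concatenating listed paths of lengths $2^i$ and $k-2^i$. By (3), the candidates dominate all paths of length $k$. There are at most $n^8$ candidates in total, and the $\alpha$ of each is a minimum of two affine functions. Cut $I$ at all crossings of these functions. This gives $n^{O(1)}$ subintervals.

On each subinterval, every candidate's $\alpha$ is affine, and any domination that holds at the midpoint holds throughout. Keep one candidate for each pair that is maximal at the midpoint. By Lemma 3, this gives a cell of level $i+1$.

After $\lceil\log_2n\rceil$ levels there are $n^{O(\log n)}$ cells. On each, Lemma 4 and domination express $W_x(b)$ as a maximum of polynomially many minima of three affine functions. One more round of cuts makes it affine.

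Every affine function used comes from at most $2n$ rewards and at most one piece of $C_x$. Every endpoint is $x_-$, $H$, or a crossing of two such functions. All numbers therefore have polynomial bit length, and depth-first traversal uses polynomial space. For a single $x$, no cuts are needed. ∎

## C. Programs That Read Digits

Fix $\gamma$ and an integer $k\ge1$. For integers $|p|\le k+1$, put $m_p=1-\gamma^{2p}$. These slopes increase with $p$, and $m_0=0$.

A *program* has a real input $x$ and one register $y$, initially zero. It is a sequence of instructions of three kinds:

- add $w$ to $y$;
- if $y>m_px+c$, add $w\ge0$ to $y$;
- require $y>m_px+c$.

It *accepts* $x$ if all requirements are met.

A program can add any nondecreasing step function of $\zeta=y-m_px$. Write the function as $w_0+\sum_jw_j\mathbf 1[\zeta>t_j]$, with $t_1<t_2<\cdots$ and $w_j\ge0$ for $j\ge1$. For $j=1,2,\dots$, execute "if $y>m_px+t_j+w_1+\dots+w_{j-1}$, add $w_j$", and finally add $w_0$. By induction, instruction $j$ fires exactly when the initial $\zeta$ exceeds $t_j$. We call this a *ladder at slope $m_p$*.

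Set
$$B=2^k,\quad \Lambda=\frac{\gamma^{-2(k+1)}}{1-\gamma^2},\quad \rho=\frac1{16\Lambda^2B},\quad \omega_i=2B\rho^{i+1},\quad \tau=\frac{\rho^{k+1}}{2\Lambda}.$$
Then $|m_p|\le\Lambda$, and $|m_p-m_q|\ge1/\Lambda$ for $p\ne q$.

For digits $d_1,d_2,\ldots\in\{0,\dots,B-1\}$, write $x_i=\sum_{j\le i}d_j\rho^j$. For $1\le i\le k$, call $x$ *$i$-valid* if $|x-x_i|<\omega_i$ for some digits. Every $x$ is 0-valid, with $x_0=0$. An $i$-valid input is $(i-1)$-valid with the same leading digits. The digits are unique because $2\omega_i<\rho^i$.

**Lemma 6.** *Let $0\le i\le k$, and let $p\ne q$ satisfy $|p|,|q|\le k+1-i$. There is a program fragment $\mathrm{Move}_i(p,q)$ of length $O(2^iB)$ with the following property. If $x$ is $i$-valid and $|e|\le\Lambda\omega_i$, it changes $y=m_px_i+e$ into $m_qx_i+e$.*

*For $i\ge1$ and any function $f$ from digits to $\{0,1\}$ or to $\{0,-1\}$, a variant also adds $\tau f(d_i)$, provided that $|e|+\tau\le\Lambda\omega_i$.*

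*Proof.* $\mathrm{Move}_0$ is empty. For $i\ge1$, let $p'=p-\operatorname{sgn}(q-p)$ and $\theta=m_p-m_{p'}$. Then $\theta$ has the sign of $m_q-m_p$.

First run $\mathrm{Move}_{i-1}(p,p')$. This is allowed because
$$|m_pd_i\rho^i+e|\le\Lambda B\rho^i+\Lambda\omega_i\le\Lambda\omega_{i-1}.$$
Now $y=m_{p'}x_{i-1}+m_pd_i\rho^i+e$, so
$$y-m_{p'}x=\theta d_i\rho^i+e-m_{p'}(x-x_i).$$
The last two terms have total absolute value at most $2\Lambda\omega_i=\rho^i/(4\Lambda)\le|\theta|\rho^i/4$. Hence $d_i$ is the integer nearest to $(y-m_{p'}x)/(\theta\rho^i)$.

By the choice of sign, $(m_q-m_p)d_i\rho^i$ is a nondecreasing step function of $y-m_{p'}x$. Add it with a ladder at slope $m_{p'}$. This gives $y=m_{p'}x_{i-1}+m_qd_i\rho^i+e$. Finish with $\mathrm{Move}_{i-1}(p',q)$, which is allowed by the same estimate as before.

The fragment makes two recursive calls and has $O(B)$ other instructions. For the variant, note that each jump of the step function is at least $\rho^i/\Lambda\ge\tau$. Adding $\tau f(d_i)$ therefore keeps it nondecreasing. ∎

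**Lemma 7.** *Take a CNF formula with $M$ clauses on $k^2$ variables, and identify assignments with digit vectors $(d_1,\dots,d_k)$. One can construct a program of length $O(k4^k(M+1))$ such that:*

- *every accepted input is $k$-valid, and its digits satisfy the formula;*
- *for every satisfying digit vector, $x=x_k$ is accepted.*

*The constants of the program have $O(k^2)$ bits.*

*Proof.* In all calls below, the offset $e$ has absolute value at most $2B\tau$, which meets the conditions of Lemma 6.

*Checking validity.* For $i=1,\dots,k$, assume inductively that $y=0$ and that $x$ is $(i-1)$-valid. Put $\xi=x-x_{i-1}$ and execute three steps.

1. Run $\mathrm{Move}_{i-1}(0,1)$, so that $y-m_1x=-m_1\xi$. With a ladder, add $\tau$ for each digit $c$ such that $\xi<c\rho^i+\omega_i/2$. Call the total $e\in[0,B\tau]$.
2. Run $\mathrm{Move}_{i-1}(1,-1)$, so that $y-m_{-1}x=|m_{-1}|\xi+e$. With a ladder, add $\tau$ for each digit $c$ such that $\xi+e/|m_{-1}|>c\rho^i-\omega_i/2$.
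3. Run $\mathrm{Move}_{i-1}(-1,0)$, add $-(B+1)\tau$, and require $y>-\tau/2$.

We have $0\le e/|m_{-1}|\le\omega_i/4$, so every digit is counted at least once. A digit $c$ is counted twice if $|\xi-c\rho^i|<\omega_i/2$, and only if $|\xi-c\rho^i|<\omega_i$. At most one digit can be counted twice.

The requirement therefore passes exactly when some digit is counted twice. In that case $x$ is $i$-valid and $y=0$ again. The input $x=x_k$ passes every check, because $|x_k-x_i|<B\rho^{i+1}=\omega_i/2$.

*Checking clauses.* For a clause, let $f_i(d)\in\{0,1\}$ indicate whether giving the $i$th block of variables the value $d$ satisfies it. For each $i$, run the variant of $\mathrm{Move}_i(0,1)$ with $f_i$, followed by $\mathrm{Move}_i(1,0)$. Then $y=\tau\sum_if_i(d_i)$. Require $y>\tau/2$. Repeat the moves with $-f_i$ to restore $y=0$, and proceed to the next clause. ∎

## D. From Programs to Grid Worlds

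We temporarily allow rewards of any sign and size. Call an instance *graded* if it has a certified sink $t$ whose only successor is $t$, and integer heights $h(s)=O(n^2)$ such that all successors of each $s\ne t$ share one height $h^+(s)>h(s)$. Put $h^+(t)=h(t)$.

**Lemma 8.** *Consider a graded instance whose rewards are bounded in absolute value by $\bar r\ge1$. In polynomial time one can add all reverse edges and all loops, and replace the intervals by intervals in $(0,1]$. The new certified set is connected. The loss is divided by a known positive number bounded by a polynomial in $n$, $H$ and $\bar r$.*

*Proof.* Put $\kappa=3\bar rH$ and shift the interval at $s$ by $\kappa(h(s)-\gamma h^+(s))$. Every newly added successor of $s$ has height at most $h^+(s)-1$. Since $|V_r|\le\bar rH$, the function $V_r+\kappa h$ is smaller at every new successor than at every old one. It therefore solves the new Bellman equation.

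The same holds for $V_r^-+\kappa h$, because each certified state has an old certified successor. So the loss is unchanged. Every certified state reaches $t$ within $\mathcal X^-$, which gives connectivity. Finally, add a common constant to the rewards and rescale them. ∎

**Lemma 9.** *Take a program that has at least one requirement and accepts only inputs with $|x|<1$. One can construct in polynomial time a graded instance with $O(k)$ states per instruction and with the following properties.*

1. *Its underlying undirected graph, without the loop at $t$, is an induced subgraph of a six-row grid.*
2. *The only uncertified state $z$ has a single predecessor $a$. The state $a$ has no predecessor, and $\mathcal N(a)=\{z,o\}$.*
3. *The program accepts $x$ if and only if $V_r(o)\le x<V_r(z)$ for some admissible $r$.*

*Proof.* **Layout.** Place $z,a,o$ in column 0 at rows $1,2,3$. A *track* runs from $z$ down to row 0 and then rightward to the sink $t$. A *trunk* runs rightward from $o$ along row 3.

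An *arc* replaces the middle one of three consecutive cells by the three cells of an adjacent row. This lengthens the route by two steps. Encode the instructions from left to right, separating all features by straight columns:

- An addition is a straight track cell of weight $w$.
- A requirement is an upper arc of the track. Its middle cell is a *guard*.
- A conditional has both an upper and a lower arc. The middle cell of the upper arc is a guard of weight $w$.

All other weights are zero. Each guard is joined to the trunk by one cell in row 2, called its *tooth*. The trunk ends above the last tooth. Edges point forward along the track and the trunk, and from the trunk through each tooth to its guard. In the following example, `*` marks a tooth and `G` a guard.

```
row  4   ..###.............
row  3   o##.############..
row  2   a......*.......*..
row  1   z.....#G#.....#G#.
row  0   #######.###.###.#t
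row -1   ......###.###.....
```

All track paths from $z$ to a track cell $v$ have the same length $j(v)$. At a straight column, define the *lag* as the track's distance from $z$ minus the trunk's distance from $o$. It is initially 1. An extra lower arc on the track raises it by 2, and an upper arc on the trunk lowers it by 2.

Before each instruction with condition $y>m_px+c$, insert $O(k)$ such arcs to make the lag $2p+1$. The route from $o$ through the tooth to its guard $v$ then has $j(v)-2p$ edges.

Set $h(a)=-1$ and $h(z)=0$. On the trunk and teeth let $h$ be the distance from $o$, and on the rest of the track let $h(v)=n+j(v)$. This grades the instance.

**Rewards.** Let $w_v$ be the weight of $v$. Put $\Sigma=\sum_v|w_v|$ and $K=2\Sigma+2+\Lambda+\max|c|$, with the maximum over all guards.

- The state $a$ and the trunk have reward 0.
- The tooth of a guard $v$ with constant $c$ has reward $\gamma^{1-j(v)}c$.
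- A track cell $v\ne t$ has $\gamma^{j(v)}r(v)\in[w_v-K,\,w_v]$.
- The sink has $\gamma^{j(t)}Hr(t)\in[-K,K]$.

Write $\phi(v)=\gamma^{j(v)}V_r(v)$ on the track. Then $V_r(o)$ is the maximum of $\gamma^{-2p}(c+\phi(v))$ over the guards. Hence
$$V_r(o)\le x\iff\phi(v)\le\gamma^{2p}x-c\ \text{ for every guard }v.\tag{4}$$

**Correctness.** Along a track path from $z$ to $t$, let $y_v$ be the sum of the weights before $v$. Call the path *legal* if $y_v>m_px+c$ at each guard it visits.

An accepting execution traces a legal path. Conversely, induction shows that the program's register is always at least the running sum of any legal path, because conditional increments are nonnegative. So $x$ is accepted exactly when a legal path exists.

Suppose $V_r(o)\le x<V_r(z)$, and take an optimal path from $z$. At each guard on it, (4) gives
$$x<V_r(z)\le y_v+\phi(v)\le y_v+\gamma^{2p}x-c.$$
The path is therefore legal.

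Conversely, let $P$ be legal for $x$, so that $|x|<1$. Choose $\delta\in(0,1)$ with $y_v\ge m_px+c+\delta$ at every guard on $P$. On the track, use the upper rewards on $P$ and the lower rewards off $P$, except that the sink reward is chosen to give $\phi(t)=x+\delta-y_t$. This is admissible because $|\phi(t)|\le\Sigma+2$.

Since $K>2\Sigma$, leaving $P$ is suboptimal. Thus $\phi(v)=x+\delta-y_v$ on $P$, and the guards on $P$ satisfy (4). A guard off $P$ has
$$\phi(v)\le2\Sigma+2-K\le-\Lambda-|c|\le\gamma^{2p}x-c.$$
Hence $V_r(o)\le x<x+\delta=V_r(z)$. ∎

## E. Main Theoretical Results

**Proof of Theorem 1.** Let $\hat A$ be the largest value of $W_x(b)-x$ that Algorithm 1 examines. Lemma 2 gives $\hat A\le A$. Rounding a maximizer in (1) up to the mesh gives $\hat A\ge A-\eta$.

If the algorithm stops, then $A\le2\eta$, so $\mathrm{Loss}\le\epsilon$ by Lemma 1. If $\mathrm{Loss}\le\epsilon/(2H)$, then $A\le\eta$ by Lemma 1, so the algorithm stops. It computes at most $n(2H^2/\epsilon+2)$ fixed points, each in polynomial time by Lemma 5. ∎

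**Proof of Theorem 2.** Evaluate (1) at the endpoints of the intervals from Lemma 5. At most $n^2$ such computations give $A$, which vanishes exactly when the loss does. The move from $a$ to $b$ is optimal for some admissible reward exactly when $D(b,\mathcal N(a))=0$. ∎

**Proof of Theorem 3.** Put $k=\lceil\sqrt N\rceil$, pad the formula to $k^2$ variables, and apply Lemmas 7 and 9. Every $k$-valid input has $|x|<1$, as Lemma 9 requires. The graded instance has
$$\mathrm{Loss}=\gamma\max\{0,\,D(z,\{o\})\}.$$
This is positive exactly when the program accepts some input, that is, when the formula is satisfiable. Lemma 8 produces the required grid instance. It has $O(k^24^k(M+1))$ cells, and its rewards have bit length polynomial in this number.

1. The question whether a graph on $\nu$ vertices has a $q$-clique is a CNF formula with $N=q\lceil\log_2\nu\rceil$ variables and polynomially many clauses. Use one block of bits per clique vertex, and forbid unused names and equal or nonadjacent pairs. Since $\sqrt N\le q+\lceil\log_2\nu\rceil$, a polynomial-time exact rule would solve Clique in time $2^{O(q)}\nu^{O(1)}$.
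2. For 3-SAT we have $\log L=O(\sqrt N)$. The assumed running time becomes $2^{O(N^{1-\delta/2})}$.
3. The same encoding writes $q\times q$ Clique with $N=q\lceil\log_2q\rceil$ variables and polynomially many clauses. Again $\log L=O(\sqrt N)$, so time $L^{o(\log L)}$ becomes $2^{o(q\log q)}$.

For the last claim, use the formula with no clauses and take $S=\{o\}$. Then $n=2^{O(k)}$. Lemma 8 changes the values at $z$ and $o$ by a common increasing affine map. Up to this map, Lemmas 2 and 9 identify $\{x:W_x(z)>x\}$ with the set of accepted inputs. That set contains all $2^{k^2}$ points $x_k$, and any two of them are separated by an invalid input. No affine piece can contain two of these points. ∎

**Proof of Theorem 4.** Take a 3-CNF formula with $N$ variables and $M$ clauses. Put
$$\lambda=(N+1)(M+1),\qquad T=(16\lambda)^{\lceil1/\delta\rceil},\qquad \gamma=1-\frac1{4T}.$$
Build layers $0,\dots,2T$, followed by a sink.

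- Layer $2i$ has one state for each literal of clause $1+(i\bmod M)$.
- Each odd layer has a certified *toll* and an uncertified *bypass*.
- Consecutive layers are completely joined.
- Any two complementary literal states in layers $j<j'$ are also joined by a private *corridor* with $j'-j$ edges.

Only the bypasses are uncertified. Let $j(s)$ be the layer of $s$, with corridor states assigned to the layers they pass. The layer index grades the instance.

Define the cost of $s$ as $-\gamma^{j(s)}r(s)$. It ranges over $[0,T]$ at literal states, equals 1 at tolls, and equals 0 elsewhere. Then $-\gamma^{j(s)}V_r(s)$ is the least cost of reaching the sink, and likewise for $V_r^-$ within $\mathcal X^-$. Also $\gamma^j\ge1/2$ for $j\le2T$.

*Satisfiable formulas.* Fix a satisfying assignment. Give true literals cost 0 and false literals cost $T$. From a true literal in layer 0, the bypasses give a path of cost 0. A certified path either pays all $T$ tolls or uses a corridor, one end of which is false. Hence $\mathrm{Loss}\ge T$.

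*Unsatisfiable formulas.* Fix $r$, a certified start, and an optimal path $P$. Consider the certified paths from the same start whose literal states all lie on $P$. One exists, since bypasses can be replaced by tolls. Choose such a path $Q$ with the fewest tolls.

Suppose $Q$ has at least $\lambda$ tolls. Split the first $\lambda$ into $N+1$ consecutive groups of $M+1$. Between the first and last toll of a group, $Q$ either traverses a corridor or visits a literal of every clause. In both cases it visits two complementary literals, because the formula is unsatisfiable.

Two groups must do so for the same variable. A corridor then joins a literal in the earlier group to its negation in the later group. It skips a toll, which contradicts the choice of $Q$. Therefore $Q$ costs at most $\lambda$ more than $P$, and $\mathrm{Loss}\le2\lambda$.

Take $\epsilon=T/2$. Since $H=4T$, we have $\epsilon/H^{1-\delta}=(4T)^\delta/8\ge2\lambda$. The assumed rule would thus stop exactly on the unsatisfiable formulas. Apply Lemma 8 and rescale $\epsilon$ by the same factor as the loss. Then $L$, $H$ and $1/\epsilon$ are all polynomial in the size of the formula, so P = NP. ∎
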